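# The Polytopes of Two Chains of Unit Jobs: A Threshold for Descriptions with Small Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two chains of $n_1\ge n_2$ unit jobs are to be scheduled on one machine in $n$ time-slots. Arbib, Labbé and Servilio found facets of the time-indexed polytopes of partial and complete schedules, and asked for complete descriptions. We give such a description for both polytopes when $n_2=1$, and for complete schedules when one slot is idle. Apart from the known case of complete schedules without idle slots, every other case requires integer coefficients of size at least $2^{\lfloor n_1/3\rfloor-4}$ in the original variables. When the two chain lengths and, for complete schedules, the number of idle slots are proportional to $n$, the required size is $2^{\Theta(n^2\log n)}$. We also determine all clique facets of the polytope of partial schedules of two chains.

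**Keywords:** One-Machine Scheduling, Complete Linear Description, Facet Coefficients.

## 1 Introduction

This paper is about the linear descriptions of the polytopes of the following problem.

**Problem 1** *There are $m$ chains of unit jobs, of lengths $n_1,\dots,n_m$, and a set $T=\{1,\dots,n\}$ of slots, with $n\ge\sum_k n_k$. Each job-slot pair has a revenue. Place jobs in distinct slots so that every scheduled job follows all its predecessors and the total revenue is maximum.*

We use the terminology of Arbib, Labbé and Servilio [2]. In the *partial* problem PSP$_m$, any initial segment of each chain may be scheduled. In the *complete* problem CSP$_m$, all jobs are scheduled and $e=n-\sum_k n_k$ slots are idle. The *shuffling* problem ShP$_m$ is CSP$_m$ with $e=0$. The convex hulls of the job-slot incidence vectors are $P^m_{PS}$, $P^m_{CS}$ and $P^m_{Sh}$.

*Literature*

The closest work is [2]. It describes $P^1_{PS}$ and $P^2_{Sh}$ completely, and gives families of facets of $P^2_{PS}$ and $P^2_{CS}$ with coefficients $0,\pm1$. Its open problems include complete descriptions of the last two polytopes, the general form of the clique facets, and the case $m>2$.

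Horváth and Kis [6] give facets for arbitrarily many short chains without idle time, an NP-hard case. Waterer et al. [11] study time-indexed formulations without precedence constraints through their conflict graphs.

Alon and Vu [1] constructed the ill-conditioned matrices that give large facet coefficients for general 0-1 polytopes. Billera and Sarangarajan [3] showed that such complexity can be embedded in faces of travelling salesman polytopes. Qu and Lee [9, 10] recently studied large facet normals of polytopes built from staircase simplices and order polytopes.

*Motivation*

For fixed $m$, dynamic programming gives an extended formulation of polynomial size [2, 7]. This does not tell us what the inequalities in the original variables look like. In particular, it leaves open whether further families with small coefficients would complete the list in [2].

Let $\kappa(P)$ be the least integer $K\ge1$ such that $P$ is described by linear equations and inequalities in which all variables have integer coefficients of absolute value at most $K$. For a full-dimensional polytope, this is the largest absolute entry of a primitive integer facet normal.

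*This paper*

For two chains with $n_1\ge n_2\ge1$ we obtain the following classification.

| Case | Result | Where |
|---|---|---|
| CSP$_2$, $e=0$ | flow polytope, $\kappa=1$ | known [2] |
| CSP$_2$, $e=1$ | complete description of size $O(n^3)$, $\kappa=1$ | Theorem 4.1 |
| PSP$_2$ or CSP$_2$, $n_2=1$ | complete description by cuts, $\kappa\le n$ | Theorem 3.2 |
| every other case | $\kappa\ge2^{\lfloor n_1/3\rfloor-4}$ | Theorem 4.2 |

Now fix $m\ge2$, and let $n_1$, $n_2$ and, in the complete problem, $n-n_1-n_2$ be at least a constant fraction of $n$. Theorem 4.4 shows that $\kappa=2^{\Theta(n^2\log n)}$. Up to the constant in the exponent, this is the largest value possible for any 0-1 polytope in $O(n^2)$ variables. Under the same assumptions, the number of facets lies between $2^{\Omega(n^2)}$ and $2^{O(n^2\log^2n)}$.

Theorem 3.1 solves the clique problem of [2] for all $n_1,n_2,n$.

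Section 2 contains notation and general tools. Section 3 treats partial schedules. Section 4 treats complete schedules and derives the lower bounds for both problems.

## 2 Formulation and general properties

Let $x_{it}=1$ if job $i$ of chain 1 is in slot $t$, for $1\le i\le n_1$ and $i\le t\le n$. Variables outside this range are read as $0$. Put

$$X_{0t}=1,\qquad X_{it}=\sum_{s\le t}x_{is}\quad(i\ge1),\qquad \hat x_{it}=X_{i,t-1}-X_{i+1,t}\quad(i\ge0).$$

Define $y,Y,\hat y$ in the same way for chain 2. In a schedule, let $A(t)$ and $B(t)$ count the jobs of the two chains completed by time $t$. Then $X_{it}$ indicates $A(t)\ge i$, and $\hat x_{it}$ indicates $A(t-1)=A(t)=i$. Hence the *chain constraints*

$$x\ge0,\qquad \hat x\ge0,\qquad y\ge0,\qquad \hat y\ge0\tag{1}$$

are valid. The polytope $P^2_{CS}$ is the face of $P^2_{PS}$ given by

$$X_{n_1,n}=Y_{n_2,n}=1.\tag{2}$$

By [2, Theorems 2.1 and 2.2], $P^2_{PS}$ is full-dimensional, and $X_{1n}\le1$ and $Y_{1n}\le1$ define facets of it.

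A schedule of chain 1 is a path $(t,A(t))_{t=0}^n$ in a grid $\Gamma$. The *job arc* entering $(t,i)$ has indicator $x_{it}$, and the *waiting arc* entering $(t,i)$ has indicator $\hat x_{it}$. The identities

$$x_{it}+\hat x_{it}=X_{it}-X_{i+1,t}=x_{i+1,t+1}+\hat x_{i,t+1}\tag{3}$$

show that, under (1), $f=(x,\hat x)$ is a unit flow from the origin to the last layer of $\Gamma$. Arc indicators are nonnegative affine functions, so confining a chain to a subgraph of its grid defines a face.

We regard each *row* of a linear description as an affine function that is required to be zero or nonnegative. The rows vanishing on a nonempty face define its affine hull. This gives the following standard fact.

**Observation 2.1** *Fix a description of a polytope and a nonempty face $F$. Every affine function vanishing on $F$ is a linear combination of the rows vanishing on $F$.*

**Observation 2.2** *Let $P'$ be a complete scheduling polytope with chain lengths $0\le n'_k\le n_k$, horizon $n'\le n$ and $e'$ idle slots. Let $P=P^m_{PS}$, or let $P=P^m_{CS}$ with $e\ge e'$. Then $\kappa(P)\ge\kappa(P')$, and $P$ has at least as many facets as $P'$.*

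*Proof.* In the partial case, set all additional variables to zero and require the remaining chains to be completed. In the complete case, fix a schedule of the additional jobs in the last $n-n'$ slots, and set the other additional variables to zero. Either operation identifies $P'$ with a face of $P$. It only fixes variables and adds equations with 0-1 coefficients. □

The dynamic programming graph $D$ has a node for each time and each vector of numbers of completed jobs that occurs at that time in a feasible schedule. Its arcs run one job or leave a slot idle, and the final nodes are joined to a sink. The scheduling polytope is $\{Lz:Nz=b,\ z\ge0\}$, where $Nz=b$ describes unit flows in $D$, and $L$ sums the arcs belonging to each variable [2, 7].

**Observation 2.3** *If $L$ has $d$ nonzero rows, each with at most $\mu$ ones, then $\kappa\le\mu^d$.*

*Proof.* By Farkas' lemma, the polytope consists of the points $\xi$ with $c\xi+\pi b\ge0$ for all generators $(c,\pi)$ of the cone $cL+\pi N\ge0$. By Cramer's rule, the generators can be chosen so that every entry is, up to sign, $0$, $1$ or a minor of $\binom LN$. Expand such a minor by writing its rows from $L$ as sums of unit rows. There are at most $\mu^d$ terms. Each is $0$ or $\pm1$, because $N$ is totally unimodular. □

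## 3 PSP$_2$

### 3.1 Clique inequalities

Two variables are adjacent in the *conflict graph* if no schedule sets both to $1$. A *clique inequality* bounds the sum of the variables of a clique by $1$. For $1\le i\le n_1$, $1\le j\le n_2$ and $i+j-1\le t\le n$, consider

$$\sum_{h=i}^{t-j}x_{ht}+X_{t-j+1,t}+\sum_{h=j}^{t-i}y_{ht}+Y_{t-i+1,t}\le1.\tag{4}$$

**Theorem 3.1** *Inequality (4) is valid for $P^2_{PS}$. It defines a facet if and only if*

$$(i=1\ \text{ or }\ t-i<n_2)\quad\text{and}\quad(j=1\ \text{ or }\ t-j<n_1).\tag{5}$$

*The only other facet-defining clique inequalities are $X_{1n}\le1$ and $Y_{1n}\le1$.*

*Proof.* The $x$-part of (4) indicates the event $E_1$ that chain 1 runs a job of index at least $i$ in slot $t$, or has $A(t)\ge t-j+1$. The $y$-part indicates the symmetric event $E_2$. Note that $E_1$ implies $A(t)\ge i$, and $E_2$ implies $B(t)\ge j$. Suppose both hold. One chain, say chain 1, does not use slot $t$. Then $A(t)+B(t)\ge(t-j+1)+j>t$, which is impossible. So (4) is valid. It is not tight at $0$.

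Suppose $i>1$ and $t-i\ge n_2$. A schedule with $x_{1t}=1$ satisfies neither event. The face of (4) therefore also lies in the hyperplane $x_{1t}=0$, and is not a facet. By symmetry, (5) is necessary.

Assume (5). Let $\phi(x)+\psi(y)=\gamma$ hold on the face, with $\phi,\psi$ linear, and let $x$ be any schedule of chain 1. If $E_1$ holds, then $(x,0)$ is tight and $\phi(x)=\gamma$. Otherwise there is a compatible $y$ satisfying $E_2$:

- If slot $t$ is free, then $A(t)\le t-j$ allows us to schedule $j$ jobs of chain 2, the last one in slot $t$.
- If slot $t$ is used, then $1\le A(t)<i$. By (5), chain 2 has at least $t-i+1$ jobs, and that many fit by time $t$.

Both $(x,y)$ and $(0,y)$ are tight, so $\phi(x)=0$. Thus $\phi$ is $\gamma$ times the indicator of $E_1$, and the same holds for $\psi$ and $E_2$. By full-dimensionality, the equation is a multiple of (4) written as an equality. So (4) defines a facet.

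Now let a clique $K$ define a facet. If $K$ has only $x$-variables, the facet lies in $X_{1n}=1$, and so is that facet. The case of only $y$-variables is symmetric. Assume that $K$ contains both kinds. We use two facts.

(a) If $x_{hs}$ and $y_{lu}$ are adjacent and $s\ne u$, then $h+l>\max\{s,u\}$. Indeed, if $s<u$ and $h+l\le u$, we can schedule $h$ jobs of chain 1 ending at $s$, and then $l$ jobs of chain 2 in free slots ending at $u$.

(b) If $h+j>\max\{s,t\}$, then $x_{hs}=1$ implies $E_1$. Indeed, $h\ge t-j+1$, and job $t-j+1$ is completed by time $s-h+(t-j+1)\le t$.

Suppose first that $K$ contains a pair $x_{ht},y_{lt}$ with $h+l\le t$. For this $t$, take the least $i$ and $j$ with $x_{it},y_{jt}\in K$. Every $x_{ht}\in K$ has $h\ge i$, and so implies $E_1$. Every $x_{hs}\in K$ with $s\ne t$ is adjacent to $y_{jt}$, and implies $E_1$ by (a) and (b).

If there is no such pair, then all pairs $x_{hs},y_{lu}\in K$ satisfy $h+l>\max\{s,u\}$. Let $i$ and $j$ be the least job indices of the two chains in $K$, and put $t=i+j-1$. Every $x_{hs}\in K$ has $h+j>\max\{s,t\}$, and again implies $E_1$.

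In both cases, by symmetry, each $y$-variable of $K$ implies $E_2$. So the facet of $K$ lies in the proper face defined by (4), and the two inequalities coincide. □

The four clique families of [2] are the cases $i=j=1$; $t=i+j-1$; $t=i+j$; and $\min\{i,j\}=1$. They have $O(n^2)$ members. Theorem 3.1 gives $\Theta(n^3)$ facets when $n_1,n_2=\Theta(n)$.

### 3.2 Cut inequalities

Let $n_2=1$, and write $y(S)=\sum_{t\in S}y_{1t}$. A set $C$ of arcs of $\Gamma$ *blocks* $S\subseteq T$ if it meets every path from the origin whose last arc is a waiting arc in a slot of $S$.

**Theorem 3.2** *If $n_2=1$, then $P^2_{PS}$ is described by (1) and*

$$y(S)\le f(C)\qquad\text{whenever }C\text{ blocks }S.\tag{6}$$

*Adding (2) gives $P^2_{CS}$. Both polytopes have $\kappa\le n$. For a point satisfying (1), one minimum cut computation separates (6).*

*Proof.* If the single job uses a slot of $S$, then chain 1 waits in that slot, so its path meets $C$. Hence (6) is valid.

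For the converse we use the classical construction for flows with several sinks (see [8]). Let $(x,y)$ satisfy (1), and give $\Gamma$ the capacities $f$. Add a sink $\tau$, and nodes $\tau_t$ with arcs $(\tau_t,\tau)$ of capacity $y_{1t}$. Replace each waiting arc $(v,v')$ of slot $t$ by an arc $(v,a)$ of the same capacity, where $a$ is a new node, and by uncapacitated arcs $(a,v')$ and $(a,\tau_t)$.

An arc set of finite capacity that separates the origin from $\tau$ consists of the arcs $(\tau_t,\tau)$ for $t$ outside some set $S$, together with a set $C$ blocking $S$. Every blocking pair arises in this way. The capacity is $f(C)+y(T)-y(S)$. Thus (6) holds exactly when the maximum flow has value $y(T)$, and otherwise a minimum cut gives a violated inequality.

Assume (6), and decompose a maximum flow into paths. We obtain weighted paths of $\Gamma$ that start at the origin and end with a waiting arc. Those ending in slot $t$ have total weight $y_{1t}$, and the total arc load $g$ satisfies $g\le f$. Mark the last arc of each path.

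The nonnegative vector $f-g$ has net outflow $1-y(T)$ at the origin. At any other node outside the last layer, its net outflow is the weight of the marked paths ending there. Decompose $f-g$ into paths to the last layer, and use these to extend the marked paths, splitting weights as needed. This writes $f$ as a convex combination of full paths, each with at most one marked waiting arc. Putting the single job in the marked slot writes $(x,y)$ as a convex combination of schedules.

Finally, $x_{is}$ has coefficient $+1$ in its own arc and in $\hat x_{it}$ for $t>s$. It has coefficient $-1$ in $\hat x_{i-1,t}$ for $t\ge s$. So its coefficient in $f(C)$ is at most $n$ in absolute value. □

## 4 CSP$_2$ and ShP$_3$

### 4.1 One idle slot

In the next statement, each comparison of a maximum with a minimum stands for four linear inequalities.

**Theorem 4.1** *If $e=1$, then $P^2_{CS}$ is described by (1), (2) and*

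$$\max\{Y_{t-i,t},\,1-X_{i,t-1}\}+\sum_{h=i+1}^{k-1}(x_{ht}+y_{t-h,t})\le\min\{Y_{t-k,t-1},\,1-X_{kt}\}\tag{7}$$

*for $0\le i<k\le t\le n$. All variables have coefficients $0,\pm1$.*

*Proof.* The claim on the coefficients holds because each job occurs in at most one term of an inequality.

Fix a slot $t$. For $0\le i\le t$ put

$$\rho_i=\sum_{h=0}^{i-1}(x_{ht}+y_{t-h,t}),\qquad \xi_i=Y_{t-i,t-1}-\rho_i,\qquad \eta_i=1-X_{it}-\rho_i,$$

$$\ell_i=\max\{\xi_i-x_{it},\ \eta_i-y_{t-i,t}\},\qquad u_i=\min\{\xi_i,\eta_i\}.$$

Then (7) says that $\ell_i\le u_k$ for $i<k$. Also $\xi_0=\eta_0=0$, and

$$\xi_{i+1}-\xi_i=\hat y_{t-1-i,t}-x_{it},\qquad \eta_{i+1}-\eta_i=\hat x_{it}-y_{t-i,t}.\tag{8}$$

The arcs of $D$ in slot $t$ are of five kinds.

| Weight | Slot used by | $(A(t),B(t))$ |
|---|---|---|
| $p_i$ | chain 1 | $(i,t-i)$ |
| $p'_i$ | chain 1 | $(i,t-1-i)$ |
| $q_i$ | chain 2 | $(i,t-i)$ |
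| $q'_i$ | chain 2 | $(i-1,t-i)$ |
| $z_i$ | neither | $(i,t-1-i)$ |

Nonexistent arcs must have weight zero. The weights project onto the flows of the two chains exactly when

$$\begin{aligned}x_{it}&=p_i+p'_i,& y_{t-i,t}&=q_i+q'_i&&(0\le i\le t),\\ \hat y_{t-1-i,t}&=p'_i+z_i+p_{i+1},&\hat x_{it}&=q_i+z_i+q'_{i+1}&&(0\le i<t).\end{aligned}\tag{9}$$

*Validity.* A schedule gives a nonnegative solution of (9). Put $Z_i=\sum_{h<i}z_h$. By (8), (9) and $p_0=q'_0=0$,

$$p_i=\xi_i-Z_i,\qquad q'_i=\eta_i-Z_i.\tag{10}$$

Since $0\le p_i\le x_{it}$ and $0\le q'_i\le y_{t-i,t}$, we get $\ell_i\le Z_i\le Z_k\le u_k$ for $i<k$.

*Weights in one slot.* Let $(x,y)$ satisfy (1), (2) and (7). We first check that $\ell_i\le u_i$. Besides nonnegativity, this requires

$$X_{i,t-1}+Y_{t-i,t-1}\le1\le X_{it}+Y_{t-i,t}.$$

The left inequality is an identity for $i\in\{0,t\}$. Otherwise it is part of (7) for the triple $(i-1,i,t-1)$. If $t<n$, the right inequality is part of (7) for $(i,i+1,t+1)$. If $t=n$, then $i\le n_1$ or $n-i\le n_2$, so one of its two terms equals $1$ by (1) and (2).

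Hence $Z_k=\max_{i\le k}\ell_i$ is nondecreasing and satisfies $\ell_k\le Z_k\le u_k$. Define $p_i,q'_i$ by (10), define $p'_i,q_i$ by the first line of (9), and put $z_i=Z_{i+1}-Z_i$. These numbers are nonnegative, and (8) gives the second line of (9).

We check the nonexistent arcs. From $x_{0t}=0$ we get $p_0=p'_0=0$, and hence $Z_0=q'_0=0$. From $y_{0t}=0$ we get $q_t=q'_t=0$, and hence $p'_t=x_{tt}-\xi_t+\eta_t=0$. An arc that exceeds the length of a chain occurs in an equation of (9) whose left side is zero, so it too has weight zero.

*Joining the slots.* Choose such weights for every slot. At a time $0<t<n$, the incoming and the outgoing weights give two distributions on the states $(a,b)$ with $a+b\in\{t-1,t\}$. By (3), they have the same $a$-marginal and the same $b$-marginal.

View the states as edges of a bipartite graph between values of $a$ and values of $b$. This graph is a path, and edge weights on a path are determined by their sums at the vertices. So the two distributions agree. The weights therefore form a unit flow in $D$ that projects onto $(x,y)$. □

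### 4.2 Two idle slots

Theorems 3.2 and 4.1 cover exactly the cases that the next result does not, together with ShP$_2$.

**Theorem 4.2** *Let $n_2\ge2$. Let $P=P^2_{PS}$, or let $P=P^2_{CS}$ with $e\ge2$. Then*

$$\kappa(P)\ge2^{\lfloor n_1/3\rfloor-4}.$$

*For fixed $n_2,e\ge2$, one has $\kappa(P^2_{CS})=2^{\Theta(n_1)}$.*

*Proof.* Let $R=\lfloor n_1/3\rfloor$. We may assume $R\ge4$. By Observation 2.2, it suffices to prove $\kappa\ge2^{R-4}$ for the complete problem with chain lengths $3R-2$ and $2$ and horizon $n=3R+2$. Its slots are $1$, $n$, and

$$a_r=3r-1,\qquad b_r=3r,\qquad c_r=3r+1\qquad(1\le r\le R).$$

Chain 1 leaves four slots $h_1<h_2<h_3<h_4$ unused, and chain 2 occupies two of them. The indicator $H_{kt}$ of $h_k=t$ is affine in $x$: it is $\hat x_{t-k,t}$ for $t\ge k$, and zero otherwise. So the following conditions define a face $F_0$:

- $h_1=1$, and $h_2$ is some $a_r$;
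- $h_3$ is some $a_r$ or $c_r$, and $h_4$ is $n$ or some $b_r$;
- chain 2 uses neither $n$ nor any $c_r$.

We claim that

$$g=\sum_{r=1}^R2^r\,(H_{3,a_r}+H_{4,b_r}-2y_{1,a_r})$$

is nonnegative on $F_0$. Only schedules with the first job of chain 2 in some slot $a_r$ need checking. If $a_r=h_3$, the second job is in $h_4=b_s$ with $s\ge r$, so $g=2^s-2^r\ge0$. If $a_r=h_2$, the second job is in $h_3=a_s$ or in $h_4=b_s$. Then $s>r$, in the latter case because $h_3$ lies strictly between $a_r$ and $b_s$. So $g\ge2^s-2^{r+1}\ge0$.

Thus $F=F_0\cap\{g=0\}$ is a face. It contains the following schedules, listed as $(h_1,h_2,h_3,h_4)$ with the slots of chain 2 underlined:

$$\begin{array}{lll}
\text{I}&(1,\ a_s,\ \underline{a_r},\ \underline{b_r})&1\le s<r\le R,\\
\text{II}&(\underline1,\ \underline{a_r},\ c_s,\ n)&1\le r\le s\le R,\\
\text{III}&(1,\ \underline{a_r},\ \underline{a_{r+1}},\ n)&1\le r<R,\\
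\text{IV}&(1,\ \underline{a_r},\ c_r,\ \underline{b_{r+1}})&1\le r<R.
\end{array}$$

Consider any row that vanishes on $F$, and let $\beta_j(t)$ be its coefficient of $y_{jt}$. If chain 1 uses slot $t$ after leaving exactly $k$ slots unused, it runs job $t-k$ there. Taking prefix sums of the corresponding coefficients, we can write the $x$-part of the row on schedules as a constant plus $\sum_{k=1}^4\alpha_k(h_k)$, for suitable functions $\alpha_k$.

By I with $r=R$, the value $\alpha_2(a_s)$ is the same for all $s<R$. By II with $r=1$, the value $\alpha_3(c_s)$ is the same for all $s$. By II with $s=R$, the value $\beta_2(a_r)$ is then the same for all $r<R$. Now III, IV and I show, respectively, that each of

$$\begin{gathered}
\beta_1(a_r)+\alpha_3(a_{r+1}),\\
\beta_1(a_r)+\alpha_4(b_{r+1})+\beta_2(b_{r+1}),\\
\beta_1(a_{r+1})+\alpha_3(a_{r+1})+\alpha_4(b_{r+1})+\beta_2(b_{r+1})
\end{gathered}$$

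is independent of $r$ for $1\le r\le R-2$. Subtracting the first two from the third, we see that $\beta_1(a_{r+1})-2\beta_1(a_r)$ is independent of $r$ in this range. The differences $\Delta_r=\beta_1(a_{r+1})-\beta_1(a_r)$ therefore satisfy

$$\Delta_{R-2}=2^{R-3}\Delta_1.$$

The function $g$ vanishes on $F$ and has $\Delta_1\ne0$. By Observation 2.1, every description has a row vanishing on $F$ with $\Delta_1\ne0$. If its coefficients are integers, one of them has absolute value at least $2^{R-4}$.

For the upper bound, apply Observation 2.3 with $\mu=e+1$ and $d=n_1(n_2+e+1)+n_2(n_1+e+1)$. □

### 4.3 Many idle slots, or a third chain

The next construction stores a 0-1 matrix in the permitted schedules of chain 2. This one matrix acts on many groups of variables of chain 1, so its effect on the coefficients is raised to a power.

Call $w\in\mathbb Q^k$ *admissible* if $w_k=1$, $w_1\ne-1$, and $w$ is orthogonal to $k-1$ linearly independent 0-1 vectors.

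**Theorem 4.3** *Let $k\ge2$, $p\ge1$ and*

$$n_1=p+k+2,\qquad n_2=5k+7,\qquad n=2p+10k+14.$$

*Let $P=P^2_{CS}$, or let $P=P^3_{Sh}$ with $n_3=p+4k+5$. There are maps $\Delta_0,\dots,\Delta_{p-1}$ from rows to $\mathbb R^k$, each component being a fixed signed sum of four coefficients, with the following property. For every admissible $w$, every description of $P$ has a row such that, for some $\lambda\ne0$,*

$$\Delta_r=\lambda(-w_1)^r\,w\qquad(0\le r<p).$$

*Proof.* Put $q=k+1$. Let $v^3,\dots,v^q$ be independent 0-1 vectors orthogonal to $w$. Put $v^0=v^2=0$ and $v^1=(1,0,\dots,0,1)$. Let $\sigma_0=\sigma_1=1$, and $\sigma_i=0$ for $i\ge2$.

Write the schedule of a chain as a binary word, with a $1$ in each slot it uses. A bar denotes complementation, and a power denotes repetition. For bits $\varepsilon,\sigma$ and $v\in\{0,1\}^k$, let

$$M(\varepsilon,\sigma,v)=\varepsilon\varepsilon\ \ \bar v_1v_1\cdots\bar v_{k-1}v_{k-1}\ \ \sigma\ \ \bar v_kv_k\ \ \bar\varepsilon\bar\varepsilon .$$

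This word has length $2k+5$ and contains $k+2+\sigma$ ones. For $0\le i\le q$, let

$$W(i,\varepsilon)=0^p\ \ 1^{4i}0^{4(q-i)}\ \ \overline{M(\varepsilon,\sigma_i,\varepsilon v^i)}\ \ 0^{4i+1-\sigma_i}1^{4(q-i)+\sigma_i}\ \ 0^p .$$

It has length $n$ and contains $n_2$ ones. Call the slots of $\overline M$ *central*, and let $s_j$ be the second slot of the pair belonging to $v_j$.

*The face.* We claim that the union of the grid paths of the words $W(i,\varepsilon)$ contains no other full path. Up to the end of the second central slot, paths that separate never meet again. At that time their heights are the distinct even numbers $4i+2\bar\varepsilon$.

Each of the $k$ pairs changes a height difference by at most one and then restores it. The letter $\bar\sigma_i$ is nondecreasing in $i$, so it narrows no gap. The paths thus stay disjoint until the last central slot, where the two paths with the same $i$ merge at height $k+2+(4i+1-\sigma_i)$. Each path then waits until it reaches a common diagonal, and follows it. So paths that meet in this second part never separate. A full path of the union is therefore determined by its node after the second central slot, which proves the claim.

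Consequently we obtain a face $F$ by requiring that chain 2 follow some $W(i,\varepsilon)$, and that chains 1 and 2 together fill all central slots.

In a schedule of $F$, chain 1 follows $M(\varepsilon,\sigma_i,\varepsilon v^i)$ in the centre. The number $r$ of its jobs before the centre satisfies $0\le r\le p-\sigma_i$. Every such $r$ occurs, by using the first and last $p$ slots. If $\varepsilon=1$, chain 1 runs job $r+j+2$ in pair $j<k$, and job $r+\sigma_i+k+2$ in pair $k$.

*Rows vanishing on $F$.* Let $c(h,t)$ be the coefficient of $x_{ht}$ in a row. Define

$$\alpha_{rj}=c(r+j+2,\,s_j)-c(r+j+2,\,s_j-1)\qquad(0\le r\le p,\ 1\le j\le k),$$

and put $\Delta_r=\alpha_{r+1}-\alpha_r$. These maps do not depend on $w$.

Suppose the row vanishes on $F$. Fix $i$ and $r$, and compare two schedules, with $\varepsilon=1$ and $\varepsilon=0$, that agree outside the centre. The third chain, if present, has the same schedule in both. We obtain

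$$\gamma_{r,\sigma_i}+\psi_i+\sum_{j<k}\alpha_{rj}v^i_j+\alpha_{r+\sigma_i,k}\,v^i_k=0.\tag{11}$$

Here $\psi_i$ is the change in the $y$-part, which does not depend on $r$. The term $\gamma_{r,\sigma}$ is the change in the $x$-part from $M(0,\sigma,0)$ to $M(1,\sigma,0)$.

Subtract (11) for $i=2$ from (11) for $i\ge3$. This shows that $\alpha_r\cdot v^i$ is independent of $r$. Hence $\Delta_r=\lambda_rw$ for some $\lambda_r$. Next subtract (11) for $i=0$ from (11) for $i=1$. This shows that $\alpha_{r1}+\alpha_{r+1,k}$ is independent of $r$ for $0\le r<p$. Hence $\lambda_{r+1}=-w_1\lambda_r$ for $0\le r\le p-2$.

*A row with $\lambda_0\ne0$.* Consider

$$g=\sum_{r=0}^p\sum_{j=1}^k(-w_1)^r\,w_j\,x_{r+j+2,\,s_j}.$$

On a schedule of $F$ with $\varepsilon=0$ or $i\in\{0,2\}$, chain 1 uses no slot $s_j$, so $g=0$. For $\varepsilon=1$ and $i\ge3$, we have $g=(-w_1)^r\,w\cdot v^i=0$. For $\varepsilon=1$ and $i=1$, we have $g=(-w_1)^rw_1+(-w_1)^{r+1}=0$.

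So $g$ vanishes on $F$. The last component of its vector $\Delta_0$ is $-w_1-1\ne0$. By Observation 2.1, some row vanishing on $F$ has $\lambda_0\ne0$. □

### 4.4 Consequences for PSP$_m$ and CSP$_m$

We use the theorem of Alon and Vu [1]: *the largest absolute value $\chi(k)$ of an entry of the inverse of an invertible $k\times k$ matrix with 0-1 entries is $k^{(1/2+o(1))k}$.*

The upper bound on the number of facets below is an application of Gusfield's halving argument for parametric shortest paths [5]. Bounds for several parameters are due to Gajjar and Radhakrishnan [4] and to Chillara, Gajjar and Raja (see [12]). We include the argument for completeness.

**Theorem 4.4** *Fix $m\ge2$ and $\delta>0$, and let $n_1,n_2\ge\delta n$. Let $P=P^m_{PS}$, or let $P=P^m_{CS}$ with $n-n_1-n_2\ge\delta n$. Then, as $n\to\infty$,*

$$\kappa(P)=2^{\Theta(n^2\log n)},$$

*and the number of facets of $P$ lies between $2^{\Omega(n^2)}$ and $2^{O(n^2\log^2n)}$.*

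*Proof.* In the complete case, either $e$ or the length of a further chain is at least $\delta n/m$. Put $k_0=\lfloor\delta n/(13m)\rfloor$. For large $n$ and all $p,k\le k_0$, Observation 2.2 applies to $P$ and one of the polytopes of Theorem 4.3.

*Coefficients.* Take $p=k=k_0$. Let $Q$ be a 0-1 matrix of order $k-1$ attaining $\chi(k-1)$. After permuting its rows and columns, the extreme entry of $Q^{-1}$ is in position $(1,1)$. Let $\mathbf e_1$ be the first unit vector, and put $w=(-Q^{-1}\mathbf e_1,\,1)$. This vector is orthogonal to the independent rows of $(Q\mid\mathbf e_1)$, and $|w_1|=\chi(k-1)>1$. So it is admissible.

In a description with integer coefficients, the row given by Theorem 4.3 has $|\lambda|\ge1$, because $\lambda$ is the last component of $\Delta_0$. The first component of $\Delta_{p-1}$ then has absolute value at least $|w_1|^p$. Therefore

$$\kappa(P)\ge\tfrac14\,\chi(k-1)^p=2^{\Omega(n^2\log n)}.$$

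Observation 2.3, with $d\le n^2$ and $\mu=(n+1)^{m-1}$, gives the matching upper bound.

*Facets, lower bound.* Take $l=\lfloor k_0/4\rfloor$, $k=4l$ and $p=1$. For $u\in\{0,\dots,2^l-1\}^l$, write $u_j=\sum_{h\in I_j}2^h$. In the $4l$ unknowns $a_h,b_h,c_h$ $(0\le h<l)$ and $z_j$ $(1\le j\le l)$, consider

$$a_h+c_h=0,\qquad b_h+c_h=0,\qquad a_h+b_h+c_{h+1}=0\ \ (h<l-1),\qquad z_j+\sum_{h\in I_j}c_h=0.$$

These $4l-1$ equations have 0-1 coefficients. Their solutions are the multiples of the vector $w$ given by $a_h=b_h=2^h$, $c_h=-2^h$ and $z=u$. Listing $b_0$ first and $a_0$ last makes $w$ admissible.

Distinct $u$ give nonproportional $w$, and hence distinct rows in Theorem 4.3. So every description of that polytope has at least $2^{l^2}$ rows. One description consists of one inequality per facet and at most $n^2$ equations. There are thus $2^{\Omega(n^2)}$ facets.

*Facets, upper bound.* The layered graph $D$ has $\nu=n^{O(1)}$ nodes and no parallel arcs. An objective in $\mathbb R^d$, where $d\le n^2$, gives it arc weights that are linear in the objective. Call two objectives *$h$-equivalent* if they have the same optimal paths between all pairs of nodes at most $2^h$ layers apart. For $h=0$ there is one class.

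Within an $h$-class, the optimal values for these pairs are fixed linear forms. Optimal paths over at most $2^{h+1}$ layers are determined by comparing middle nodes, that is, by the signs of at most $\nu^4$ linear forms. Any $H$ linear forms on $\mathbb R^d$ have at most $\sum_{i\le d}2^i\binom Hi\le(2H+1)^d$ sign patterns. So each class splits into at most $(2\nu^4+1)^d$ classes at the next step.

After $\lceil\log_2(n+1)\rceil$ steps there are $2^{O(n^2\log^2n)}$ classes. Each determines the optimal face of $P$. □

## 5 Conclusions

For two chains, we described the scheduling polytopes completely when one chain is a single job, and the complete scheduling polytope when one slot is idle. Together with ShP$_2$, these are the only cases in which coefficients exponential in the number of jobs can be avoided. For long chains and many spare slots, the coefficients reach the general bound for 0-1 polytopes, up to the constant in the exponent. The same holds for shuffles of three chains of comparable lengths, although shuffles of two chains form a flow polytope.

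The lower bounds concern the original variables. They do not exclude an implicit description with large coefficients, and they say nothing about fixed chain lengths with a growing horizon. The following problems remain open:

- identifying the irredundant inequalities in (6) and (7);
- closing the logarithmic gap in the exponent of the number of facets;
- classifying the lifted odd hole facets, as asked in [2].
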